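# Sharp Error Bounds for Robust Stochastic Operators in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust stochastic operators of Lu, Squillante and Wu were designed to tolerate approximation errors, but their guarantee is asymptotic and assumes exact updates. We prove a finite-time guarantee for every nonnegative coefficient sequence and arbitrary errors of size $\epsilon$. Its transient factor is the exact worst case for each sequence and each number of iterations. Its error term is at most $2\epsilon/(1-\gamma)^3$, and for every discount factor $\gamma$ this constant is best possible under the hypotheses of the original theorem. The third power, one more than for the Bellman operator, already occurs for the uniform coefficients of the original experiments.

## 1 Introduction

Value-based reinforcement learning repeatedly applies an operator to a table of action values and then acts greedily. In practice each application is perturbed by sampling, discretization or function approximation. For the Bellman operator the consequence is classical: errors of size $\epsilon$ cause an asymptotic loss of at most $2\epsilon/(1-\gamma)^2$ [3].

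Farahmand [5] showed that the loss is smaller when the best action is well separated from the others. Bellemare et al. [2] enlarge this action gap by subtracting a multiple $\beta<1$ of the current gap at each update. Lu, Squillante and Wu [10] replace $\beta$ by independent nonnegative random variables $\beta_k$ with mean at most one, whose values may exceed one. Their main result, Theorem 3.1 of [10], states that the resulting robust stochastic operators (RSOs) almost surely (a.s.) preserve optimality and increase the gap.

That theorem gives no rate, and it does not cover the errors that motivate the operators. The extension is delicate. A run of coefficients above one magnifies a mistaken preference exponentially, so it is not evident that small errors must cause a small loss.

The closest error analyses require regular coefficients. Azar et al. [1] treat $\beta_k\equiv1$, and Kozuno et al. [8, 9] treat every constant in $[0,1]$; see also [15]. These proofs write the iterate as a weighted average of past updates and use the fact that a shift in time only rescales the weights. This fails when $\beta_k$ varies. Kitamura et al. [7] allow varying weights in a related regularized scheme, at the price of a total-variation term. In our notation that term is essentially a weighted average of $|1-\beta_j|$, so it need not vanish even without errors. Nanda and Chen [11] prove convergence for general weights in policy iteration, where the averaged tables are the action values of past policies.

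We strengthen the theorem of [10] with three results.

1. For every nonnegative sequence $\{\beta_k\}$, the policy loss and the error in the normalized action gaps after $k$ steps are at most $D\mathcal E_k+2\epsilon/(1-\gamma)^3$. Here $D$ measures the initial error and $\mathcal E_k$ is explicit (Theorem 3.1). In particular, the conclusions of [10] for RSOs survive any errors that tend to zero, however slowly.
2. The factor $\mathcal E_k$ is attained for every sequence and every $k$ (Theorem 3.2).
3. The constant $2/(1-\gamma)^3$ cannot be lowered, even for i.i.d. two-valued coefficients of mean one (Theorem 3.4).

Several of our tools are borrowed. Comparing consecutive iterates through a greedy action comes from [2, 10], and the weighted-average representation from [1, 8]. Constant shifts and one-sided bounds on the Bellman residual are standard for optimistic and modified policy iteration [3, 12, 14]. We define $\mathcal E_k$ by iterating Halperin's level function [6, 13]. The last construction is in the spirit of the example for approximate policy iteration in [3, Chapter 6]. The main new step is to compare each iterate with its average over every preceding window. This replaces monotonicity, which errors destroy.

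## 2 Preliminaries

Let $(\mathbb X,\mathbb A,P,R,\gamma)$ be a Markov decision process (MDP) with countably many states, finitely many actions, bounded rewards and $0<\gamma<1$. Put $H=1/(1-\gamma)$. All tables are bounded, $\|\cdot\|$ is the supremum norm, and inequalities between functions are pointwise.

For a table $Q$ write $V(x)=\max_aQ(x,a)$, and write $G=V-Q$ for its action gaps. The Bellman operator is
$$\mathcal TQ=R+\gamma PV,\qquad (PV)(x,a)=\sum_{x'}P(x'\mid x,a)V(x').$$
Its fixed point is $Q^*$, with value $V^*$, gaps $\Delta=V^*-Q^*$ and a greedy policy $\pi^*$. The value of a policy $\pi$ is $V^\pi$, and $\pi_k$ denotes any policy greedy for $Q_k$.

The RSO with coefficient $\beta\ge0$ is $\mathcal T_\beta Q=\mathcal TQ-\beta G$. The wider family in [10] allows any updates with
$$\mathcal T_{\beta_k}Q_k\le Q_{k+1}\le\mathcal TQ_k.\tag{1}$$
An iteration is *optimality-preserving* if $V_k$ converges and $\limsup_kQ_k(x,a)<\lim_kV_k(x)$ whenever $\Delta(x,a)>0$. It is *gap-increasing* if $\liminf_kG_k\ge\Delta$. For random coefficients these properties are required a.s., with a nonrandom limit of $V_k$.

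We call $Q_0$ *pessimistic* if $Q_0\le\mathcal TQ_0$, which implies $Q_0\le Q^*$. An example is $Q_0=0$ with nonnegative rewards. Set
$$D=\|Q^*-Q_0\|\ \text{ if $Q_0$ is pessimistic},\qquad D=2H\|Q^*-Q_0\|\ \text{ otherwise}.$$

## 3 Robust Stochastic Operators with Errors

We study the iteration
$$Q_{k+1}=\mathcal T_{\beta_k}Q_k+\xi_{k+1},\tag{2}$$
where the errors $\xi_k$ are arbitrary tables. Our upper bounds hold on each sample path, so the coefficients and errors may depend on each other and on the iterates. Proofs are in Appendix A.

Define
$$B_0=1,\qquad B_{k+1}=1+\beta_kB_k,\qquad \rho_k=\max_{j\le k}\,(1-1/B_j)<1.$$
When the coefficients are positive, also define
$$u_0=1,\qquad u_j=(\beta_0\cdots\beta_{j-1})^{-1},\qquad U_j=u_0+\dots+u_j,\qquad U_{-1}=0.$$
Then $B_j=U_j/u_j$. Fix $k$, and index vectors by $0,\dots,k$.

**Definition 3.1.** For a vector $\nu\ge0$, let $\hat N$ be the least concave majorant on $[0,U_k]$ of the points $(U_t,\sum_{j\le t}\nu_j)$, $-1\le t\le k$. The *level operator* $L$ and the *shift* $S$ are
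$$(L\nu)_j=\hat N(U_j)-\hat N(U_{j-1}),\qquad S\nu=(\nu_1,\dots,\nu_k,0).$$

**Definition 3.2.** Let $\mu^0=(u_0,\dots,u_k)/U_k$ and $\mu^{i+1}=LS\mu^i$, and let $p_i$ be the zeroth coordinate of $\mu^i$. The *transient factor* is
$$\mathcal E_k=\sum_{i=0}^kp_i\gamma^i.$$
If some coefficients vanish, set $\mathcal E_k(\beta)=\liminf_{t\downarrow0}\mathcal E_k(\beta_0+t,\dots,\beta_{k-1}+t)$.

The operator $L$ preserves nonnegativity and total mass, and it does not move the last nonzero coordinate to the right. Hence $\mu^{k+1}=0$ and $\sum_ip_i=1$, so $\gamma^k\le\mathcal E_k\le1$.

We can now state the main result.

**Theorem 3.1.** *Let $\{\beta_j\}$ be any nonnegative sequence, and let the iterates follow (2) with $\|\xi_j\|\le\epsilon$ for $j\le k$. Put*
$$\Phi_k=D\,\mathcal E_k+\frac{2\epsilon}{(1-\gamma)^2(1-\gamma\rho_k)}\ \le\ D\,\mathcal E_k+\frac{2\epsilon}{(1-\gamma)^3}.$$
*Then*
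$$\|V^*-V^{\pi_k}\|\le\Phi_k,\qquad \|G_k/B_k-\Delta\|\le\Phi_k,\qquad \|V^*-V_k\|\le\Phi_k+\epsilon H.\tag{3}$$
*If the iterates instead satisfy (1), the first and third bounds hold with $\epsilon=0$, and $G_k\ge\Delta-D\mathcal E_k$.*

The middle bound says that the RSO multiplies the true gaps by $B_k$, to the same accuracy with which it finds an optimal policy. The next theorem shows that $\mathcal E_k$ cannot be improved for any sequence.

**Theorem 3.2.** *Let $\{\beta_j\}$ be any nonnegative sequence and let $k\ge0$.*

*(a) There are a finite deterministic MDP and a pessimistic $Q_0$ with $D=1$ for which the error-free iteration attains equality in all three bounds of (3).*

*(b) The transient factor satisfies*
$$\prod_{j=1}^k\max\Big\{\gamma,\,1-\frac1{B_j}\Big\}\le\mathcal E_k\le\prod_{j=1}^k\Big(1-\frac{1-\gamma}{B_j}\Big).$$

For random coefficients we obtain the following statement. Its error-free case contains the theorem of [10].

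**Corollary 3.3.** *Suppose that $\sum_k1/B_k=\infty$ a.s., which holds whenever $\mathbb E[\beta_k\mid\beta_0,\dots,\beta_{k-1}]\le1$ for all $k$. Then a.s., for every MDP, every $Q_0$ and all errors with $\limsup_k\|\xi_k\|\le\epsilon$, the iteration (2) satisfies*
$$\limsup_k\|V^*-V^{\pi_k}\|\le\frac{2\epsilon}{(1-\gamma)^3},\qquad \liminf_kG_k\ge\Delta-\frac{2\epsilon}{(1-\gamma)^3}.\tag{4}$$
*If $\|\xi_k\|\to0$, or if the iterates instead satisfy (1), then $\|V_k-V^*\|\to0$ and the iteration is optimality-preserving and gap-increasing.*

The loss in (4) exceeds the classical bound by a factor $H$. Our last theorem shows that this is unavoidable, even when the errors are fixed before the coefficients are drawn.

**Theorem 3.4.** *Let the $\beta_k$ be i.i.d. and nonnegative, with mean at most one and with support containing $0$ and a point $b>1$. For every $\epsilon>0$ and $\theta<1$ there are a finite deterministic MDP and nonrandom errors with $\|\xi_k\|\le\epsilon$ such that the iteration (2), started at $Q_0=Q^*$, satisfies a.s.*
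$$\limsup_k\|V^*-V^{\pi_k}\|\ge\theta\Big(1-\frac1b\Big)\Big(1-\frac\gamma b\Big)\frac{2\epsilon}{(1-\gamma)^3}.$$

The law with mass $1/b$ at $b$ and the remaining mass at $0$ satisfies the hypotheses of [10]. Letting $b\to\infty$ and $\theta\to1$ shows that the constant in the loss bound (4) is optimal for every $\gamma$.

Theorem 3.1 treats the wider family (1) only without errors. This restriction is necessary: Appendix A.5 shows that members of that family can amplify errors by an arbitrarily large factor.

## 4 Instances of the Bounds

We evaluate the results analytically for several choices of coefficients.

### 4.1 Constant coefficients

If $\beta_j\equiv\beta>0$, each $S\mu^i$ is proportional to $u$ on an initial segment and zero afterwards, so $L$ leaves it unchanged. Hence
$$\mathcal E_k=\frac{\sum_{i=0}^k\gamma^i\beta^{k-i}}{\sum_{i=0}^k\beta^i}.$$
For $\beta\le1$ this factor appears in the upper bound of [8, Theorem 2], and Theorem 3.2 shows that it is attained. For $\beta=0$, Theorem 3.1 gives the classical bound $D\gamma^k+2\epsilon H^2$. For constant $\beta\in(0,1]$ the error term of [8] is of order $\epsilon H^2$, so our error term is not optimal for each individual sequence.

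### 4.2 Varying coefficients

Levelling already matters after two steps. Take $\beta_0=1$ and $\beta_1=1/2$. Then $u=(1,1,2)$, $S\mu^0=(\frac14,\frac12,0)$ and $\mu^1=(\frac38,\frac38,0)$, so
$$\mathcal E_2=\tfrac14+\tfrac38\gamma+\tfrac38\gamma^2.$$
The direct analogue of the constant-coefficient formula is $\sum_iu_i\gamma^i/U_2=\frac14+\frac14\gamma+\frac12\gamma^2$. It is strictly smaller, and so it is not a valid bound.

### 4.3 Uniform coefficients

Let the $\beta_k$ be i.i.d. uniform on $[0,b)$. If $b<1$, then $\rho_k\le b$ and the asymptotic loss is at most $2\epsilon H^2/(1-b\gamma)$. If $1<b\le2$, its worst case is of order $\epsilon H^3$, by Corollary 3.3 and Theorem 3.4.

The experiments of [10] mainly use $b=2$. At $\gamma=0.99$ the worst-case asymptotic loss for this law lies between $5\cdot10^5\epsilon$ and $2\cdot10^6\epsilon$, whereas that of the Bellman operator is at most $2\cdot10^4\epsilon$. This comparison concerns worst-case errors and does not contradict the gains observed on particular tasks.

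## 5 Conclusions

Robust stochastic operators tolerate approximation errors, with an amplification factor that is bounded uniformly over all coefficient sequences. The best uniform factor is exactly $2/(1-\gamma)^3$, and the worst-case transient from a pessimistic start is exactly $\mathcal E_k$. The larger gaps produced by random coefficients above one can therefore cost a full power of the horizon. We have not determined the exact amplification for each individual law, or its order when the support ends at $b=1$. Our bounds concern synchronous updates and do not exploit cancellation among zero-mean errors.

## References

[1] M. G. Azar, V. Gómez, H. J. Kappen. Dynamic policy programming. *JMLR* 13, 2012.

[2] M. G. Bellemare, G. Ostrovski, A. Guez, P. S. Thomas, R. Munos. Increasing the action gap: New operators for reinforcement learning. *AAAI*, 2016.

[3] D. P. Bertsekas, J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

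[4] R. Durrett. *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

[5] A. Farahmand. Action-gap phenomenon in reinforcement learning. *NeurIPS*, 2011.

[6] I. Halperin. Function spaces. *Canadian J. Math.* 5, 1953.

[7] T. Kitamura, L. Zhu, T. Matsubara. Geometric value iteration: Dynamic error-aware KL regularization for reinforcement learning. arXiv:2107.07659, 2021.

[8] T. Kozuno, E. Uchibe, K. Doya. Unifying value iteration, advantage learning, and dynamic policy programming. arXiv:1710.10866, 2017.

[9] T. Kozuno, E. Uchibe, K. Doya. Theoretical analysis of efficiency and robustness of softmax and gap-increasing operators in reinforcement learning. *AISTATS*, 2019.

[10] Y. Lu, M. S. Squillante, C. W. Wu. A family of robust stochastic operators for reinforcement learning. *NeurIPS*, 2019. arXiv:1805.08122.

[11] P. Nanda, Z. Chen. Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. arXiv:2605.10671, 2026.

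[12] B. Scherrer, M. Ghavamzadeh, V. Gabillon, B. Lesner, M. Geist. Approximate modified policy iteration and its application to the game of Tetris. *JMLR* 16, 2015.

[13] G. Sinnamon. Spaces defined by the level function and their duals. *Studia Math.* 111, 1994.

[14] J. N. Tsitsiklis. On the convergence of optimistic policy iteration. *JMLR* 3, 2002.

[15] N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos, M. Geist. Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*, 2020.

## A Proofs of Theoretical Results

For positive coefficients and a sequence $z$, write
$$[z]_{i,j}=\frac{\sum_{l=i}^ju_lz_l}{U_j-U_{i-1}},\qquad \bar z_j=[z]_{0,j}.$$
For vectors $g,f$, write $g\prec f$ if $\bar g_t\le\bar f_t$ for all $t\le k$. Let $\mathcal D$ be the set of nonnegative nonincreasing vectors. The following lemma is a form of level-function duality in which monotonicity may fail by an amount $Z$.

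**Lemma A.1.** *Let $\nu\ge0$ have total mass at most one, and let $Z\ge0$.*

*(a) If $g\prec f$ and $g_j\le[g]_{i,j}+Z$ for all $0\le i\le j\le k$, then $\langle\nu,g\rangle\le\langle L\nu,f\rangle+Z$.*

*(b) For each $f\in\mathcal D$ there is $g\in\mathcal D$ with $g\prec f$ and $\langle\nu,g\rangle=\langle L\nu,f\rangle$.*

*Proof.* The indices at which $\hat N$ touches its defining points include $-1$ and $k$. Consecutive ones, $s<t$, determine a *block* $I=\{s+1,\dots,t\}$. The slopes $\sigma_j=(L\nu)_j/u_j$ are nonnegative, nonincreasing, and equal to a constant $\sigma_I$ on each block. On a block, $\nu$ and $L\nu$ have the same mass, and every initial partial sum of $\nu$ is at most that of $L\nu$.

(a) On such a block put $g_j^*=\max_{j\le l\le t}g_l$. This sequence is nonincreasing, so summation by parts gives
$$\sum_I\nu_jg_j\le\sum_I\nu_jg_j^*\le\sigma_I\sum_Iu_jg_j^*.$$
On a maximal interval $\{i,\dots,j\}\subseteq I$ where $g^*$ is constant, its value is $g_j\le[g]_{i,j}+Z$. Hence $\sum_Iu_jg_j^*\le\sum_Iu_j(g_j+Z)$. Summing over blocks gives $\langle\nu,g\rangle\le\langle L\nu,g\rangle+Z$. Finally, with $\sigma_{k+1}=0$,
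$$\langle L\nu,f-g\rangle=\sum_{t=0}^k(\sigma_t-\sigma_{t+1})U_t(\bar f_t-\bar g_t)\ge0.$$

(b) On each block let $g$ be the $u$-weighted average of $f$ over that block. Since $f\in\mathcal D$, we have $g\in\mathcal D$ and $g\prec f$. Each block contributes $\sigma_I\sum_Iu_jf_j$ to both inner products. ∎

### A.1 Proof of Theorem 3.1

Until Step 7, assume that the coefficients are positive and that $Q_0$ is pessimistic. Define the *targets* $q_0=Q_0$ and $q_j=\mathcal TQ_{j-1}+\xi_j$, and put
$$e_j=V^*-V_j,\qquad f_j=Q^*-q_j.$$
Then
$$0\le f_0\le D,\qquad f_0\ge\gamma Pe_0,\qquad f_j=\gamma Pe_{j-1}-\xi_j\quad(j\ge1).$$
Set $\delta=2\epsilon H$ and $Z=\rho_k\delta/(1-\gamma\rho_k)$. These constants satisfy
$$\delta=\gamma\delta+2\epsilon,\qquad Z=\rho_k(\gamma Z+\delta),\qquad \Phi_k=D\mathcal E_k+(\gamma Z+\delta)H.$$

**Step 1: an identity on windows.** We have $G_0=\Delta+f_0-e_0$ and $G_j=\beta_{j-1}G_{j-1}+\Delta+f_j-e_j$. Multiply by $u_j$ and sum. With $u_{-1}G_{-1}=0$, this gives
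$$(U_j-U_{i-1})\big(\Delta+[f]_{i,j}-[e]_{i,j}\big)=u_jG_j-u_{i-1}G_{i-1}.\tag{5}$$
Taking $i=0$ and using $\min_aG_j(x,a)=0$, we obtain
$$G_j/B_j=\Delta+\bar f_j-\bar e_j,\qquad \bar e_j(x)=\min_a\{\Delta(x,a)+\bar f_j(x,a)\}.\tag{6}$$
In particular,
$$e(x)\prec f(x,\pi^*(x)).\tag{7}$$

Now let $a$ be greedy at $x$ at time $j$. The right side of (5) is then nonpositive at $(x,a)$. Also $V_{j+1}(x)\ge Q_{j+1}(x,a)=q_{j+1}(x,a)$, that is, $e_{j+1}(x)\le\Delta(x,a)+f_{j+1}(x,a)$. Together these give
$$e_{j+1}(x)-[e(x)]_{i,j}\le f_{j+1}(x,a)-[f(x,a)]_{i,j}\qquad(0\le i\le j).\tag{8}$$

**Step 2: a one-sided residual bound.** We claim that
$$f_j\ge\gamma Pe_j-(\delta-\epsilon)\qquad(0\le j\le k).\tag{9}$$
This holds for $j=0$. If it holds for some $j<k$, then $f_{j+1}-f_j\le\delta$, so (8) with $i=j$ gives $e_{j+1}\le e_j+\delta$. Therefore
$$f_{j+1}\ge\gamma Pe_j-\epsilon\ge\gamma Pe_{j+1}-\gamma\delta-\epsilon=\gamma Pe_{j+1}-(\delta-\epsilon).$$

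**Step 3: comparison with every window.** We claim that
$$e_j\le[e]_{i,j}+Z\qquad(0\le i\le j\le k).\tag{10}$$
Fix $i$ and induct on $j$. The case $j=i$ is trivial. Averaging (9) over the window and using the induction hypothesis gives
$$f_{j+1}-[f]_{i,j}\le\gamma P\big(e_j-[e]_{i,j}\big)+\delta\le\gamma Z+\delta.$$
By (8),
$$e_{j+1}-[e]_{i,j+1}=\frac{U_j-U_{i-1}}{U_{j+1}-U_{i-1}}\big(e_{j+1}-[e]_{i,j}\big)\le\rho_k(\gamma Z+\delta)=Z,$$
because the fraction is at most $U_j/U_{j+1}=1-1/B_{j+1}\le\rho_k$.

**Step 4: iterating the level operator.** Let $y_i=\sup_{x,a}\langle\mu^i,f(x,a)\rangle$. Separating the zeroth coordinate gives
$$y_i\le p_iD+\epsilon+\gamma\sup_x\langle S\mu^i,e(x)\rangle.$$
By (7), (10) and Lemma A.1(a), the last supremum is at most $y_{i+1}+Z$. Since $y_{k+1}=0$,
$$\sup\bar e_k\le\sup\bar f_k=y_0\le Y:=D\mathcal E_k+(\epsilon+\gamma Z)H.\tag{11}$$

**Step 5: the three bounds.** Let $\pi=\pi_k$, and let a superscript $\pi$ denote evaluation at $(x,\pi(x))$. By (6) and (9),
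$$\bar e_k=\Delta^\pi+\bar f_k^\pi\ge\Delta^\pi+\gamma P^\pi\bar e_k-(\delta-\epsilon).$$
Since $V^*-V^\pi=(I-\gamma P^\pi)^{-1}\Delta^\pi$, it follows that
$$0\le V^*-V^\pi\le\bar e_k+(\delta-\epsilon)H\le Y+(\delta-\epsilon)H=\Phi_k.$$
Next, $Q_j\le q_j$ gives $\inf e_j\ge\inf f_j$. By induction, $e_j\ge-\epsilon H$ and $f_j\ge-\epsilon H$. Thus (6) and (11) give
$$\|G_k/B_k-\Delta\|\le Y+\epsilon H\le\Phi_k.$$
Finally, (10) gives
$$-\epsilon H\le e_k\le Y+Z=D\mathcal E_k+ZH+\epsilon H\le\Phi_k+\epsilon H.$$

**Step 6: the family (1).** Here $\xi_j=0$. Greedy actions still receive the exact Bellman update. So $Q_j\le\mathcal TQ_j$ implies $V_j\le V_{j+1}$, and then $Q_{j+1}\le\mathcal TQ_j\le\mathcal TQ_{j+1}$. Every $Q_j$ is therefore pessimistic and $e_j$ is nonincreasing, so (10) holds with $Z=0$.

The recursion in Step 1 becomes $G_j\le\beta_{j-1}G_{j-1}+\Delta+f_j-e_j$, which still implies (7). Step 4 now gives $0\le e_k\le D\mathcal E_k$. Pessimism of $Q_k$ gives $V^{\pi_k}\ge V_k$ and $Q_k\le Q^*$, and the latter gives $G_k\ge\Delta-e_k$. This proves the assertions about (1).

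**Step 7: removing the two assumptions.** For general $Q_0$ put $c=(1+\gamma)H\|Q^*-Q_0\|$. The tables $Q_j-c\gamma^j$ satisfy the same recursion, with the same errors, gaps and greedy policies. The initial one is pessimistic and lies within $2H\|Q^*-Q_0\|$ of $Q^*$. All bounds transfer directly except the lower bound on $V^*-V_k$. That bound loses $c\gamma^k\le D\mathcal E_k$, which (3) allows.

If some coefficients vanish, regard the same tables as a solution of (2) with coefficients $\beta_j+t$ and errors $\xi_{j+1}+tG_j$. A solution of (1) also remains one when the coefficients increase. Apply the result for positive coefficients, and let $t\downarrow0$ along a sequence attaining the lower limit in Definition 3.2. ∎

### A.2 Proof of Theorem 3.2

Throughout, $\xi_j=0$. Assume first that the coefficients are positive.

**Part (a).** A *tree of depth $n$* is an MDP on the complete $(k+2)$-ary tree of depth $n$, together with an initial table. Each action leads to the corresponding child, and the leaves are absorbing with $R=Q_0=0$. We require
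$$-1\le R\le0,\qquad V^*=0,\qquad Q_0\le\mathcal TQ_0,\qquad\|Q^*-Q_0\|\le1.$$
The tree *realizes* $g$ if $(e_0,\dots,e_k)=g$ at its root. Call $h\in\mathcal D$ *$n$-available* if $h_0\le1$ and every $h'\in\mathcal D$ with $h'\le h$ is realized at depth $n$. The zero vector is $0$-available. Put $Jh=(1,\gamma h_0,\dots,\gamma h_{k-1})$.

*Claim. If $h$ is $n$-available, then every $g\in\mathcal D$ with $g\prec Jh$ is $(n+1)$-available.*

The condition $g\prec Jh$ implies $g_0\le1$ and passes to smaller vectors, so it suffices to realize $g$. Write $F=Jh\in\mathcal D$.

Given $c\in[0,1]$ and $\varphi\in\mathcal D$ with $\varphi\le F$, we can give a new root an action of *type* $(c,\varphi)$. It has reward $-c$ and initial value $-c-\varphi_0$, and it leads to a tree realizing $(\varphi_1,\dots,\varphi_k,0)/\gamma\le h$. Its initial value is pessimistic because $\varphi\in\mathcal D$. We include one action of type $(0,F)$, so that $V^*=0$ at the root. An action of type $(c,\varphi)$ then has $\Delta=c$ and $f=\varphi$.

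For $s=0,\dots,k$, define $\varphi^s$ by
$$\sum_{j\le t}u_j\varphi_j^s=\min\Big\{\sum_{j\le s}u_j(g_j-g_s),\ \sum_{j\le t}u_j(F_j-g_s)^+\Big\}\qquad(0\le t\le k).$$
This vector agrees with $(F-g_s)^+$ on an initial segment, takes at most one intermediate value, and then vanishes. Hence $\varphi^s\in\mathcal D$ and $\varphi^s\le F$. Let action $s$ have type $(g_s,\varphi^s)$.

The sum $\sum_{j\le t}u_j(g_j-g_s)$ is at most the first entry of the minimum, because $g$ is nonincreasing, and it equals that entry when $t=s$. It is at most the second entry because $g\prec F$. Therefore $\bar g_t\le g_s+\bar\varphi^s_t$, with equality when $s=t$. Also $\bar g_t\le\bar F_t$. By (6), $\bar e_t=\bar g_t$ at the root for all $t\le k$, so $e=g$ there. This proves the claim. It also shows that action $k$ is greedy at time $k$ and has $\Delta=g_k$.

Now let $\nu^0=(0,\dots,0,1)$ and $\nu^{i+1}=S\mu^i$, so that $L\nu^i=\mu^i$. Start from $h^{k+1}=0$. For $i=k,\dots,0$, Lemma A.1(b) gives $h^i\in\mathcal D$ with $h^i\prec Jh^{i+1}$ and
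$$\langle\nu^i,h^i\rangle=\langle\mu^i,Jh^{i+1}\rangle=p_i+\gamma\langle\nu^{i+1},h^{i+1}\rangle.$$
Thus $h_k^0=\mathcal E_k$. By the claim, $h^0$ is realized at depth $k+1$, and $D=1$ because of the action of type $(0,F)$. At the root $e_k=\mathcal E_k$, and an action with $\Delta=\mathcal E_k$ is greedy. If $\pi_k$ selects it, all three quantities in (3) are at least $\mathcal E_k$, and hence equal to it.

**Part (b).** By (10), (11) and part (a), $\mathcal E_k$ is the largest value of $e_k(x)$, and also of $\bar f_k(x,a)$, over error-free runs with pessimistic $Q_0$ and $D\le1$. In such runs $e_j\ge0$ and
$$\bar f_k=(1-1/B_k)\bar f_{k-1}+\gamma Pe_{k-1}/B_k.$$
Therefore
$$(1-1/B_k)\,\mathcal E_{k-1}\le\mathcal E_k\le\big(1-(1-\gamma)/B_k\big)\,\mathcal E_{k-1}.$$
Next, take an extremal tree for $k-1$. Add a state all of whose actions lead to its root, with reward $0$ and initial value $-1$. At this state $e_k=\gamma\mathcal E_{k-1}$, so $\mathcal E_k\ge\gamma\mathcal E_{k-1}$. Since $\mathcal E_0=1$, part (b) follows.

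**Vanishing coefficients.** The products in (b) are continuous in the coefficients. For (a), the parameters $(R,Q_0)$ of trees of depth $k+1$ form a compact set, and $Q_k$ is continuous in these parameters and the coefficients. Take a convergent subsequence of extremal trees for $\beta+t$, with $t\downarrow0$ attaining the lower limit. In the limit tree $D=1$, and at the root $e_k=\mathcal E_k$ and action $k$ is greedy with $\Delta=\mathcal E_k$. ∎

### A.3 Proof of Corollary 3.3

Under the conditional mean assumption, $\Pi_{n,k}=\beta_n\cdots\beta_{k-1}$ is a nonnegative supermartingale in $k$. Hence a.s. it is bounded in $k$ for every $n$. On a path with $\sum_k1/B_k<\infty$ we have $B_k\to\infty$, and for large $n$ the product
$$\prod_{j=n+1}^k(1-1/B_j)=\Pi_{n,k}B_n/B_k$$
stays bounded away from zero. This forces $\Pi_{n,k}\to\infty$, so such paths have probability zero.

Fix a path with $\sum_k1/B_k=\infty$, and let $\epsilon'>\epsilon$. Restart the iteration at a time $n$ after which $\|\xi_j\|\le\epsilon'$. The restarted quantities satisfy $1\le B_j'\le B_{n+j}$, so $\mathcal E_j'\to0$ by Theorem 3.2(b). Apply Theorem 3.1, use $G_{n+j}\ge G_{n+j}/B_j'$, and let $\epsilon'\downarrow\epsilon$. This gives (4).

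When $\epsilon=0$, or for the family (1), Theorem 3.1 also gives $\|V_k-V^*\|\to0$. Then $\limsup_kQ_k=V^*-\liminf_kG_k\le Q^*$, and both properties follow. ∎

### A.4 Proof of Theorem 3.4

Subtracting $1/2$ from every error shifts each $Q_k$ by a constant and preserves its greedy policies. After this shift and a scaling by $2\epsilon$, it suffices to use errors in $[0,1]$ and to obtain, infinitely often, a loss of at least $\theta K$, where
$$K=(1-1/b)(1-\gamma/b)H^3.$$
We first produce this loss once, under a fixed pattern of coefficients. Each of three layers of the MDP contributes a factor $H$: a corridor collects errors into a spike, the spike makes a costly loop greedy, and a ladder accumulates the resulting losses.

**Step 1: parameters.** For an integer $m\ge2$ put
$$h=\sum_{l=0}^{m-1}\gamma^l,\qquad r=(1+\gamma h)(1-1/b),\qquad v_0=\frac{1+\gamma h}{b},\qquad v_{l+1}=\gamma v_l-r.$$
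The $v_l$ decrease from $v_0>0$ to $-rH$. The sum $\Sigma=\sum_{l\ge0}b^{-l}v_l$ satisfies $\Sigma=v_0-r/(b-1)+\gamma\Sigma/b=\gamma\Sigma/b$, so $\Sigma=0$. Consequently
$$\sum_{l=0}^ib^{-l}v_l>0\qquad\text{for every }i\ge0.\tag{12}$$
Define
$$\kappa=(1-1/b)(v_0-v_m)-r,\qquad c_1=0,\qquad c_n=\gamma c_{n-1}+\kappa.$$
As $m\to\infty$, we have $r\to(1-1/b)H$ and $v_0-v_m\to(1-\gamma/b)H^2>H$. Fix $m$ so large that $v_m\le-r$, $\kappa>0$ and $(\kappa+r)H>\theta K$. Since $c_n\to\kappa H$, we can then fix $M$ with $c_M+rH>\theta K$.

**Step 2: the MDP and the errors.** Put $\tau_s=sm+1$. There is an absorbing state $x_0$ with reward $0$. For $1\le s,n\le M$ there are also the following states.

- State $z_s$ has an action *loop*, which returns to $z_s$ with reward $-r$. It also has an action *leave*, which is the first transition of a private corridor of $m$ zero-reward transitions ending at $x_0$. The inner states of the corridor have one action each.
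- State $x_n$ has an action *down*, which leads to $x_{n-1}$ with reward $0$. For each $s$ it has an action *exit $s$*, which leads to $z_s$ with reward $-r-c_n$.

To equalize the action sets, duplicate actions together with their errors. We identify an action with its copies. All rewards are nonpositive and every state has a zero-reward action, so $V^*=0$.

Number the transitions of corridor $s$ by $l=0,\dots,m-1$, with $l=0$ for *leave*. Transition $l$ receives error $1$ at time $sm-l$. Every action leading to $z_s$ receives error $1$ at time $\tau_s$. All other errors are zero.

Suppose for now that $V_0=0$, that $\beta_j=0$ when $m$ divides $j$, and that $\beta_j=b$ otherwise. *Round $s$* consists of the times $\tau_s,\dots,\tau_s+m-1$, for $s\ge0$. With the targets $q_j=\mathcal TQ_{j-1}+\xi_j$, we have for $0\le i<m$
$$Q_{\tau_s+i}(x,a)-Q_{\tau_s+i}(x,a')=b^i\sum_{l=0}^ib^{-l}\big(q_{\tau_s+l}(x,a)-q_{\tau_s+l}(x,a')\big).\tag{13}$$
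As long as one action $a$ has been greedy at $x$ since the start of the round, $V_j(x)=q_j(x,a)$.

**Step 3: the loops.** The errors in corridor $s$ reach $z_s$ together. The target of *leave* is therefore $h$ at time $sm$ and $0$ at all other positive times. Let $w_j^s$ be the target of *loop*. For $1\le j\le sm$, induction shows that $w_j^s=-r$ and that *leave* is greedy. Thus $V_{sm}(z_s)=h$ and
$$w_{\tau_s}^s=-r+\gamma h+1=v_0.$$
By (12), (13) and induction, *loop* is strictly greedy throughout round $s$, and $w_{\tau_s+l}^s=v_l$ for $0\le l\le m$. Since $v_m\le-r$, *leave* is greedy from time $\tau_{s+1}$ on, and all later targets of *loop* equal $-r$. Hence $w_j^s\le-r$ at all positive times outside round $s$.

**Step 4: the ladder.** The target of *exit $s$* at $x_n$ is $w_j^s-c_n$. We show by induction on $n$ that, for $n\le s\le M$, this action is strictly greedy throughout round $s$. This implies
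$$V_{\tau_s+l}(x_n)=v_l-c_n\qquad(0\le l<m).$$
At time $\tau_s+l$, its target minus that of any other exit is at least $v_l$. When $n=1$, its target minus that of *down* equals $v_l$. In both cases (12) makes (13) positive.

Let $n\ge2$. By the induction hypothesis for rounds $s-1$ and $s$, the target of *down* at time $\tau_s+l$ is $v_m+r-\gamma c_{n-1}$ for $l=0$, and $v_l+r-\gamma c_{n-1}$ for $l\ge1$. The target of *exit $s$* minus that of *down* is therefore
$$(v_0-v_m)\mathbf 1_{\{l=0\}}-(r+\kappa).$$
The sum in (13) is then strictly larger than $v_0-v_m-(r+\kappa)/(1-1/b)=0$. This completes the induction.

At time $\tau_M$, every greedy policy moves from $x_M$ to $z_M$ and loops there forever. Its loss at $x_M$ is $c_M+rH>\theta K$. Call this outcome a *success*.

**Step 5: random coefficients.** Success follows from strict inequalities among the entries of $Q_{\tau_M}$. This table is continuous in the coefficients and in $Q_1=R+\gamma PV_0-\beta_0G_0+\xi_1$. So for every $C$ there is $\eta>0$ such that success occurs whenever $\|V_0\|\le\eta$, $\|G_0\|\le C$, and the first $\tau_M$ coefficients are within $\eta$ of the pattern. By the support assumption, the condition on the coefficients has some probability $p>0$.

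The law of $\beta_0$ is not degenerate, so $\mathbb E\sqrt{\beta_0}<1$ by Jensen's inequality. From $\sqrt{B_{k+1}}\le1+\sqrt{\beta_k}\sqrt{B_k}$ we get $\sup_k\mathbb E\sqrt{B_k}<\infty$, so the $B_k$ are tight. Moreover, $\mathcal E_k\to0$ a.s. by Section A.3. By Theorem 3.1, an error-free run from any table satisfies $V_k\to0$ and $G_k/B_k\to\Delta$ a.s. Hence there is $C$, independent of the starting table, such that for every $\eta>0$
$$\liminf_k\mathbb P\big(\|V_k\|\le\eta,\ \|G_k\|\le C\big)\ge\tfrac12.\tag{14}$$
Fix this $C$ and the corresponding $\eta$ and $p$.

Now replay the errors $\xi_1,\dots,\xi_{\tau_M}$ of Step 2 after each of the nonrandom times $0=t_1<t_2<\cdots$, with zero errors in between. Let $A_i$ be the event of success at time $t_i+\tau_M$, and let $\mathcal F_i=\sigma(\beta_j:j<t_i+\tau_M)$. Then $A_i\in\mathcal F_i$. Given $t_1,\dots,t_{i-1}$, independence and (14) show that a.s.
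$$\liminf_{t_i\to\infty}\mathbb P(A_i\mid\mathcal F_{i-1})\ge p/2.$$
We may therefore choose $t_i>t_{i-1}+\tau_M$ so that this conditional probability is at least $p/4$ outside an event of probability at most $2^{-i}$. By the Borel–Cantelli lemma, $\sum_i\mathbb P(A_i\mid\mathcal F_{i-1})=\infty$ a.s. Lévy's conditional form of that lemma [4] states that adapted events a.s. occur infinitely often wherever this sum diverges. Hence a.s. there are infinitely many successes. ∎

### A.5 Errors in the wider family

Take a state with actions $0,\dots,n$. Action $i$ has reward $-i/2$ and leads to an absorbing zero-reward state. Let $Q_0=Q^*$, and let $\beta_j=b>1$ over a sufficiently long stretch. In the family (1), each action may be updated with any coefficient in $[0,b]$. We use $b$ unless stated otherwise, and we add errors in $[0,1]$ at this state only.

Call a gap *locked* if it exceeds $(n+1)/(b-1)$. The targets and the value at this state lie in $[-n/2,1]$. An update with coefficient $b$ therefore gives $G_{j+1}\ge bG_j-(n+1)$, so locked gaps stay locked. Without errors, all actions other than $0$ are locked after finitely many steps.

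Suppose that action $i<n$ is greedy and all others are locked. Update action $i+1$ once with coefficient $0$ and error $1$. It becomes greedy, with a lead of $1/2$ over action $i$. Keep its error at $1$ until action $i$ is locked, and then remove the error.

Repeating this step makes action $n$ greedy after finitely many iterations. The loss is $n/2$, although $D=0$ and all errors are at most $1$. Since $n$ is arbitrary, no finite amplification constant holds for the whole family (1).
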